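\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\newcommand{\eps}{\varepsilon}

\title{Optimal Protocols for 2-Party Contention Resolution\\ on a Slightly Noisy Channel}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In \emph{2-party Contention Resolution}, two anonymous devices must each send one message over a shared channel, and each learns only whether its own attempts succeed. Wang found the precisely optimal protocols for a noiseless channel under three objectives: the expected average ({\sc avg}), minimum ({\sc min}), and maximum ({\sc max}) of the two latencies. These protocols restart after every failure and use at most three transmission probabilities.

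We ask how much of this survives when each slot is ruined, independently with known probability $\eps$, by noise that cannot be told apart from a collision. A device that fails then knows neither the history of its rival nor whether the rival is still there. The {\sc min} protocol is easily seen to remain optimal. For {\sc avg} and {\sc max} we prove the following.
\begin{itemize}
\item For every $0<\eps<1$, no protocol that restarts after every failure is optimal.
\item For $0<\eps\le 1/100$ ({\sc avg}) and $0<\eps\le 1/250$ ({\sc max}), we give a lower bound on all protocols and a protocol that meets it \emph{exactly}. The optimal cost is specified by three algebraic equations. To first order in $\eps$ it is about $2.7247+2.9120\eps$ for {\sc avg} and $3.3364+3.7223\eps$ for {\sc max}.
\item In the same ranges the optimal protocol is unique. It has a finite description, by six registers with linear updates, yet its probability of transmitting given its history takes \emph{infinitely many} values.
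\end{itemize}
\end{abstract}

\section{Introduction}\label{sect:intro}

Precisely optimal contention resolution protocols are rare. Wang~\cite{Wang} obtained them for two devices by exploiting one fact: a device whose transmission fails can conclude that the other device has had exactly the same history. Any amount of noise invalidates this conclusion. We show that the problem can nevertheless be solved exactly when the noise rate is small, and that the solution has a different form. Our model is that of~\cite{Wang} except for the last item below.
\begin{description}
\item[Discrete Time.] Two devices start in the same slot. In each slot a device transmits or idles, and it leaves after its first successful transmission.
\item[Feedback.] A transmitting device is told whether it succeeded. An idle device is told nothing.
\item[Anonymity.] The devices run the same protocol with independent private randomness.
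\item[Noise.] Each slot is independently \emph{noisy} with a known probability $\eps$. A transmission succeeds if and only if it is alone in its slot and the slot is not noisy. The cause of a failure is not revealed.
\end{description}

\subsection{Prior Work}

The closest work is~\cite{Wang}, which treats $\eps=0$. It shows that for {\sc avg}, {\sc min}, and {\sc max} some optimal protocol restarts after each collision, and then optimizes over such protocols. The optimal costs are $3/2+\sqrt{3/2}$, $2$, and about $3.33641$, respectively. Wang asks whether optimal protocols for three devices are still recurrent, and whether they still use finitely many probabilities. We address the same two questions for two devices and noise.

Collision resolution with channel errors was studied early on by Massey~\cite{Massey}, Evseev and Ermolaev~\cite{EE}, and Cidon and Sidi~\cite{CS}. They analyze particular splitting algorithms in which devices listen to the channel. Work on adversarial jamming~\cite{ARS,CJP} and recent lower bounds for protocols that use only acknowledgements~\cite{Cai,GL} concern asymptotic performance or stability.

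Exact results for few devices are known in some other models. Mahajan~\cite{Mahajan} treats two labeled users who see each other's past actions, and Neely~\cite{Neely} treats anonymous users who are all told the number of transmitters. In both cases the devices have common feedback on which to base a recursion, whereas ours have none. Christodoulou et al.~\cite{CGNRS} study equilibria of selfish acknowledgement-based devices, and the proof of Theorem~\ref{thm:restart} starts from an indifference condition similar to theirs. The view of a symmetric two-party problem as a quadratic form on sequences, bounded through positive semidefiniteness, is familiar from Weber's solution of rendezvous on three locations~\cite{Weber}. We know of no earlier exact solution for {\sc avg} or {\sc max} with $\eps>0$.

\subsection{New Results}

We first show that the restart theorem of~\cite{Wang} fails for {\sc avg} and {\sc max} at every noise rate $0<\eps<1$. One must therefore optimize over protocols that may depend on their entire history.

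Our main result carries out this optimization for small noise rates. Put $\theta=1/2$ for {\sc avg} and $\theta=1$ for {\sc max}, and write
\[
\sigma=1-\eps,\qquad \delta=1-\eps^2,\qquad \eta=\frac{\theta}{1+\eps}.
\]
We say that $\eps$ is \emph{small} if $0<\eps\le1/100$ in the case of {\sc avg}, or $0<\eps\le 1/250$ in the case of {\sc max}. For small $\eps$ the following protocol is the unique optimum. Its constants $a_1,a_2,b_1,b_2$ depend on $\theta$ and $\eps$ and are specified in Appendix~\ref{app:constants}.

\begin{center}
\framebox{\begin{minipage}{6.2in}
{\bf Noisy Contention Resolution:}

\smallskip
For $(m,y)\in\mathbb R^2$, let $(z_0,z_1,z_2,z_3)=(m,\ a_1m-b_1y,\ a_2m-b_2y,\ 0)$, and let $E(m,y)$ be the list of the three pairs
\[
\bigl(z_k-\sigma z_{k+1},\ \ \eps\,(y+\eta(m-z_k))\bigr),\qquad k=0,1,2.
\]
The device stores three pairs $v_k=(m_k,r_k)$. Initially $(v_0,v_1,v_2)=E(1,0)$. In each slot it transmits with probability
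\[
1-\frac{m_1+\sigma m_2}{m_0+\sigma m_1+\sigma^2m_2}.
\]
\begin{description}
\item[After a success,] halt.
\item[After idling,] replace $(v_0,v_1,v_2)$ by $(v_1,v_2,0)$.
\item[After a failure,] replace $(v_0,v_1,v_2)$ by $E(v_0)-\eps\,(v_1,v_2,0)$.
\end{description}
\end{minipage}}
\end{center}

At $\eps=0$ a failure resets the registers to a multiple of their initial contents, and we recover the three-step protocols of~\cite{Wang}. For small $\eps>0$ the update after a failure is an \emph{invertible} linear map. We deduce from this that the protocol uses infinitely many probabilities. In particular, for small $\eps$, no protocol that looks only at a bounded number of recent responses is optimal.

The difficulty in the lower bound is that noise makes every history of one device interact with every history of the other. We complete a square (Lemma~\ref{lem:square}) to split the cost into the costs of two smaller \emph{symmetric} problems. One of them concerns a mixture of what the device does after failing and what it does after idling. This gives a dynamic program with a quadratic solution. To obtain a protocol we must undo the mixing, which is the source of the subtraction in the box, and check that no probability becomes negative.

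\paragraph{Organization.}
Section~\ref{sect:form} expresses the cost as a quadratic form. Section~\ref{sect:two} states the result on restarting (Theorem~\ref{thm:restart}) and disposes of {\sc min} (Theorem~\ref{thm:min}). It then proves the lower bound (Theorem~\ref{thm:lower}), its tightness (Theorem~\ref{thm:upper}), and the need for infinitely many probabilities (Theorem~\ref{thm:infinite}). Theorem~\ref{thm:restart}, Lemma~\ref{lem:constants}, and Corollary~\ref{cor:cost} are proved in the Appendix.

\section{Problem Formulation}\label{sect:form}

Until a device succeeds, its history is a binary word in which $0$ records an idle slot and $1$ a failed transmission. A \emph{policy} $f:\{0,1\}^*\to[0,1]$ gives the probability of transmitting after each history. A device can run $f$ in advance on the assumption that every attempt fails. This produces a random \emph{schedule} $\xi\in\{0,1\}^{\mathbb N}$, which the device follows until it succeeds. Conversely, every probability measure on schedules arises from a policy, by taking conditional probabilities. We identify a policy with its measure, so uniqueness means uniqueness on histories of positive probability.

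For a finite measure $\nu$ on schedules, $|\nu|$ denotes its total mass. For a word $h$, we obtain $\nu_h$ by restricting $\nu$ to the schedules that begin with $h$ and deleting that prefix. We do not normalize, so $|\nu_h|=|\nu_{h0}|+|\nu_{h1}|$. We obtain $h\nu$ by prepending $h$ to every schedule. Measures are nonnegative unless they are called signed.

\subsection{Performance Metrics}

Let $X_1,X_2\ge1$ be the numbers of slots that the two devices take to succeed. The cost
\[
\min(X_1,X_2)+\theta\,|X_1-X_2|
\]
is the average latency when $\theta=1/2$ and the maximum latency when $\theta=1$. It is infinite if some device never succeeds. Let $c(\xi,\xi')$ be its expectation over the noise when the schedules are $\xi,\xi'$. Let $R(\xi)$ be the expected latency of a device that follows $\xi$ alone on the channel. Define
\[
Q(\nu,\nu')=\iint c\;d\nu\,d\nu',\qquad Q(\nu)=Q(\nu,\nu),\qquad R(\nu)=\int R\,d\nu .
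\]
Our task is to minimize $Q(\mu)$ over probability measures $\mu$. Conditioning on the first slot gives
\begin{align}
R(\nu)&=|\nu|+R(\nu_0)+\eps R(\nu_1),\label{eq:R}\\
Q(\nu,\nu')&=|\nu||\nu'|+Q(\nu_1,\nu'_1+\eps\nu'_0)+Q(\nu_0,\nu'_0+\eps\nu'_1)
+\theta\sigma\bigl(|\nu_1|R(\nu'_0)+|\nu'_1|R(\nu_0)\bigr).\label{eq:Q}
\end{align}
Indeed, if the first actions agree then both devices remain. If they differ, both remain with probability $\eps$, and otherwise the idle device continues alone at cost $\theta$ per slot.

We also need three crude bounds:
\begin{equation}\label{eq:crude}
R(\nu)\ge|\nu|,\qquad Q(\nu)\ge\theta|\nu|R(\nu),\qquad Q(\nu)\ge(2+\theta)|\nu|^2 .
\end{equation}
The first is trivial, and the second holds because a rival can only delay a device. For the third, two independent schedules with the same law agree in their first $j$ bits with probability at least $2^{-j}$. Hence $\mathbb E\min(X_1,X_2)\ge2$. Moreover, finite latencies differ by at least $1$.

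\section{Contention Resolution Between Two Parties with Noise}\label{sect:two}

Call a policy \emph{restarting} if $f(h10^k)=f(0^k)$ for all $h$ and $k$. When $\eps=0$ some restarting policy is optimal~\cite[Theorem 2]{Wang}. For {\sc avg} and {\sc max} this happens at no other noise rate.

\begin{theorem}\label{thm:restart}
For every $0<\eps<1$, no restarting policy is optimal for {\sc avg} or for {\sc max}.
\end{theorem}

The proof is in Appendix~\ref{app:restart}. The rest of this section does not depend on it.

\subsection{{\sc Min}: The Noiseless Protocol Remains Optimal}

\begin{theorem}\label{thm:min}
For $0\le\eps<1$, every policy has $\mathbb E\min(X_1,X_2)\ge 2/(1-\eps)$. Transmitting with constant probability $1/2$ achieves equality.
\end{theorem}
\begin{proof}
Let $p$ be the law of the first $j$ bits of the schedule, and let $K=\left(\begin{smallmatrix}1&\eps\\ \eps&1\end{smallmatrix}\right)$. The first $j$ slots contain no success with probability $p^{\top}K^{\otimes j}p$. The matrix $K^{\otimes j}$ is positive definite, and the all-ones vector is an eigenvector with eigenvalue $(1+\eps)^j$. So this probability is at least $((1+\eps)/2)^j$, with equality when $p$ is uniform. Now sum over $j\ge0$.
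\end{proof}

\subsection{{\sc Avg} and {\sc Max}: The Lower Bound}

We enlarge the problem by a parameter $y\ge0$, which charges for the possibility that the other device has already left. Define
\[
H(\nu,y)=Q(\nu)+2yR(\nu).
\]
By (\ref{eq:crude}), $H(\nu,y)$ is finite whenever $Q(\nu)$ is.

\begin{lemma}\label{lem:square}
For $0\le\eps<1$, $y\ge0$, and $Q(\nu)<\infty$,
\[
H(\nu,y)=|\nu|^2+2y|\nu|+H(\nu_1+\eps\nu_0,\ \eps y)+\delta\,H(\nu_0,\ y+\eta|\nu_1|).
\]
\end{lemma}
\begin{proof}
Put $\alpha=\nu_1+\eps\nu_0$. Then $Q(\nu_1)+2\eps Q(\nu_0,\nu_1)+Q(\nu_0)=Q(\alpha)+\delta Q(\nu_0)$. Since $\theta\sigma=\delta\eta$, Eqns.~(\ref{eq:Q}) and (\ref{eq:R}) become
\begin{align*}
Q(\nu)&=|\nu|^2+Q(\alpha)+\delta\bigl(Q(\nu_0)+2\eta|\nu_1|R(\nu_0)\bigr),\\
R(\nu)&=|\nu|+\eps R(\alpha)+\delta R(\nu_0).
\end{align*}
Add $2y$ times the second line to the first.
\end{proof}

Given real numbers $m,y,z_1,z_2,z_3$, we always write
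\begin{equation}\label{eq:xy}
z_0=m,\qquad x_k=z_k-\sigma z_{k+1},\qquad y_k=y+\eta(m-z_k).
\end{equation}
For a measure $\nu$, take $m=|\nu|$ and $z_k=|\nu_{0^k}|$, and let $\alpha_k=\nu_{0^k1}+\eps\nu_{0^{k+1}}$. Then $|\alpha_k|=x_k$ and $y_k\ge y$. Three applications of Lemma~\ref{lem:square} give
\begin{equation}\label{eq:three}
H(\nu,y)=\sum_{k=0}^2\delta^k\bigl[z_k^2+2y_kz_k+H(\alpha_k,\eps y_k)\bigr]+\delta^3H(\nu_{000},y_3).
\end{equation}
We seek a lower bound on $H(\nu,y)$ of the form
\[
F(m,y)=Vm^2+2\rho my-sy^2 .
\]
Substituting $F$ in the sum in (\ref{eq:three}), and bounding the last term by (\ref{eq:crude}), leads to the quadratic polynomial
\[
\Psi(m,y;z_1,z_2,z_3)=\sum_{k=0}^2\delta^k\bigl[z_k^2+2y_kz_k+F(x_k,\eps y_k)\bigr]+\delta^3\bigl[(2+\theta)z_3^2+2y_3z_3\bigr].
\]
The next lemma says that $F$ can be chosen to reproduce itself. It is proved in Appendix~\ref{app:constants}.

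\begin{lemma}\label{lem:constants}
For small $\eps$ there are positive constants $V,\rho,s,a_1,a_2,b_1,b_2$ with the following properties, where $z^*(m,y)=(a_1m-b_1y,\ a_2m-b_2y,\ 0)$.
\begin{enumerate}
\item[(a)] If $m,y,z_3\ge0$ then $\Psi(m,y;z)\ge F(m,y)$, with equality if and only if $z=z^*(m,y)$.
\item[(b)] If $m=1$, $|y|\le1/10$, and $z=z^*(1,y)$, then
\[
x_0\in[0.47,0.59],\qquad x_1\in[0.30,0.40],\qquad x_2\in[0.045,0.20],
\]
and $\eps|y_k|\le\min(0.006,\ x_2/10)$ for $k=0,1,2$.
\item[(c)] With $z=z^*(m,y)$, the linear map $(m,y)\mapsto(x_2,y_2)$ is invertible.
\end{enumerate}
\end{lemma}

\begin{theorem}\label{thm:lower}
For small $\eps$, every policy has expected cost at least $V$, and at most one policy has expected cost exactly $V$.
\end{theorem}
\begin{proof}
Let $\Gamma(\nu,y)=H(\nu,y)-F(|\nu|,y)$. By (\ref{eq:three}),
\begin{equation}\label{eq:gamma}
\Gamma(\nu,y)=D(\nu,y)+\sum_{k=0}^2\delta^k\,\Gamma(\alpha_k,\eps y_k),
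\end{equation}
where
\[
D(\nu,y)=\bigl[\Psi(m,y;z)-F(m,y)\bigr]+\delta^3\bigl[H(\nu_{000},y_3)-(2+\theta)z_3^2-2y_3z_3\bigr].
\]
Lemma~\ref{lem:constants}(a) and (\ref{eq:crude}) show that $D(\nu,y)\ge0$, with equality if and only if $z=z^*(m,y)$.

Let $\mu$ be a policy of finite cost. Build a ternary tree whose root is $(\mu,0)$, and in which the children of $(\nu,y)$ are $(\alpha_k,\eps y_k)$ for $k=0,1,2$. Let $(\nu^u,y^u)$ be the node with address $u\in\{0,1,2\}^*$. Give it weight $\pi_u=\delta^{\,\sum_i u_i}$. Iterating (\ref{eq:gamma}) yields
\begin{equation}\label{eq:tree}
Q(\mu)-V=\sum_{|u|<N}\pi_uD(\nu^u,y^u)+\sum_{|u|=N}\pi_u\Gamma(\nu^u,y^u).
\end{equation}

To control the last sum, put $L_N=\sum_{|u|=N}\pi_u|\nu^u|^2$. Setting $y=0$ in (\ref{eq:three}) and dropping nonnegative terms gives $Q(\nu)\ge|\nu|^2+\sum_k\delta^kQ(\alpha_k)$. Hence $\sum_NL_N\le Q(\mu)$, and so $L_N\to0$. Since $H\ge0$ and $F(m,y)\le(V+\rho^2/s)m^2$ for all $y$, the last sum in (\ref{eq:tree}) is at least $-(V+\rho^2/s)L_N$. Letting $N\to\infty$, we obtain
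\[
Q(\mu)-V\ \ge\ \sum_u\pi_uD(\nu^u,y^u)\ \ge\ 0.
\]

Suppose that $Q(\mu)=V$. Then $z=z^*$ at every node. Starting from the root, this determines $|\nu^u|$, $y^u$, $|\nu^u_0|$, and $|\nu^u_{00}|$ for all $u$, and it forces $\nu^u_{000}=0$. For $k\le2$ and any word $h$, the definition of the children gives
\[
|\nu^u_{0^k1h}|=|\nu^{uk}_h|-\eps\,|\nu^u_{0^{k+1}h}|.
\]
On the right, the first word is shorter than $0^k1h$, and the second has the same length but more leading zeros. By induction on length, and then downward induction on the number of leading zeros, all the masses $|\nu^u_h|$ are determined. In particular $\mu$ is determined.
\end{proof}

\subsection{{\sc Avg} and {\sc Max}: Attaining the Bound}

\begin{theorem}\label{thm:upper}
For small $\eps$, {\bf Noisy Contention Resolution} is well defined and has expected cost $V$. It is therefore the unique optimal policy.
\end{theorem}
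\begin{proof}
A \emph{state} is a vector $S=(v_0,v_1,v_2)\in\mathbb R^6$, where $v_k=(m_k,r_k)$. Define the linear maps
\[
\ell(S)=m_0+\sigma m_1+\sigma^2m_2,\qquad P_0S=(v_1,v_2,0),\qquad P_1S=E(v_0)-\eps P_0S.
\]
Here $E(m,y)$ consists of the pairs $(x_k,\eps y_k)$ computed from $z=z^*(m,y)$, as in Section~\ref{sect:intro}. Telescoping gives $\ell(E(m,y))=m$, and hence
\begin{equation}\label{eq:add}
\ell(P_0S)+\ell(P_1S)=m_0+\sigma\,\ell(P_0S)=\ell(S).
\end{equation}
In state $S$ the protocol takes action $i\in\{0,1\}$ with probability $\ell(P_iS)/\ell(S)$ and, unless it succeeds, moves to $P_iS$.

\medskip\noindent\emph{The probabilities are nonnegative.}
Consider the cone
\[
\mathcal K=\{S:\ m_0\ge m_1\ge m_2\ge0\ \text{ and }\ |r_k|\le m_k/10\text{ for all }k\}.
\]
The function $\ell$ is positive on $\mathcal K\setminus\{0\}$, and $P_0\mathcal K\subseteq\mathcal K$. By Lemma~\ref{lem:constants}(b), $E(m,y)\in\mathcal K$ whenever $|y|\le m/10$. Now let $S\in\mathcal K$ be nonzero, scaled so that $m_0=1$. By Lemma~\ref{lem:constants}(b) and $\eps\le0.01$, the three pairs of $P_1S$ have first coordinates in
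\[
[0.46,0.59],\qquad[0.29,0.40],\qquad[0.045,0.20],
\]
and second coordinates of absolute value at most $0.007$. Thus $P_1S\in\mathcal K\setminus\{0\}$. The same intervals show that
\begin{equation}\label{eq:fair}
\text{immediately after a failure, the probability of transmitting lies in }[1/4,3/4].
\end{equation}
By (\ref{eq:add}) and Kolmogorov's extension theorem, each $S\in\mathcal K$ defines a measure $\mu[S]$ that gives mass $\ell(P_{h_j}\cdots P_{h_1}S)$ to the prefix $h_1\cdots h_j$. It depends linearly on $S$ and satisfies $\mu[S]_i=\mu[P_iS]$. The protocol is the policy $\mu^*=\mu[E(1,0)]$.

\medskip\noindent\emph{The cost is finite.}
Since $P_0^3=0$, a schedule never has three consecutive zeros. Together with (\ref{eq:fair}), this shows that while both devices remain, any four consecutive slots contain a success with conditional probability at least $\sigma/4$. A lone device succeeds within any three slots with probability at least $\sigma$. Therefore, uniformly over $S\in\mathcal K$,
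\begin{equation}\label{eq:finite}
Q(\mu[S])=O(\ell(S)^2),\qquad R(\mu[S])=O(\ell(S)).
\end{equation}

\noindent\emph{The cost is $V$.}
Let $\nu=\mu[E(m,y)]$ with $0\le y\le m/10$, and let $z=z^*(m,y)$. Then
\[
|\nu|=m,\qquad|\nu_0|=x_1+\sigma x_2=z_1,\qquad|\nu_{00}|=x_2=z_2,\qquad\nu_{000}=0.
\]
So $D(\nu,y)=0$. Furthermore,
\[
\alpha_k=\mu\bigl[(P_1+\eps P_0)P_0^k\,E(m,y)\bigr]=\mu\bigl[E(x_k,\eps y_k)\bigr],
\]
and $0\le\eps y_k\le x_k/10$. The children of $(\nu,y)$ thus have the same form as $(\nu,y)$ itself. It follows that the first sum in (\ref{eq:tree}) vanishes for $\mu^*$. The second sum is $O(L_N)$ by (\ref{eq:finite}), and $L_N\to0$. Hence $Q(\mu^*)=V$.
\end{proof}

The following expansion is derived in Appendix~\ref{app:cost}.

\begin{corollary}\label{cor:cost}
As $\eps\to0$ the optimal cost is $V_0+V_1\eps+O(\eps^2)$, where $V_0$ is the noiseless optimum. We have $(V_0,V_1)\approx(2.7247,\,2.9120)$ for {\sc avg} and $(V_0,V_1)\approx(3.3364,\,3.7223)$ for {\sc max}.
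\end{corollary}

\subsection{{\sc Avg} and {\sc Max}: Infinitely Many Probabilities}

\begin{theorem}\label{thm:infinite}
For small $\eps$, the optimal policy $f$ takes infinitely many distinct values on histories of positive probability.
\end{theorem}
\begin{proof}
We first show that $P_1$ is invertible. If $P_1S=0$, then the last pair of $E(v_0)$ vanishes. Lemma~\ref{lem:constants}(c) and $\eps>0$ give $v_0=0$, and then $v_1=v_2=0$.

The cone $\mathcal K$ spans $\mathbb R^6$, so $S\mapsto\mu[S]$ extends to a linear map from $\mathbb R^6$ onto a finite-dimensional space $\mathcal V$ of signed measures. Because $P_1$ is invertible, the map $\nu\mapsto\nu_1$ takes $\mathcal V$ onto itself, and is therefore injective on $\mathcal V$. Finite dimensionality also gives an integer $d$ such that an element of $\mathcal V$ is determined by the masses that it assigns to the prefixes of length $d$.

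Suppose that $f$ takes finitely many values. Each conditional law $\mu^*_h/|\mu^*_h|$ lies in $\mathcal V$. The mass that it gives to a prefix of length $d$ is zero or a product of $d$ values of $f$ or $1-f$. So there are only finitely many conditional laws.

All the histories $001^j$, $j\ge0$, have positive probability, since $a_2>0$ and $P_1$ preserves $\mathcal K\setminus\{0\}$. Hence $\mu^*_{001^i}$ and $\mu^*_{001^j}$ are proportional for some $i<j$. By injectivity we may cancel $i$ ones, so $\mu^*_{00}$ and $\mu^*_{001^{j-i}}$ are proportional. This is impossible, because $f(00)=1$ while $f(001^{j-i})\le3/4$ by (\ref{eq:fair}).
\end{proof}

\begin{remark}
Theorem~\ref{thm:infinite} concerns the probability of transmitting given the history, which is how policies are defined in~\cite{Wang}. It excludes every finite automaton whose state is a function of the history. A finite automaton that also uses private coins to \emph{change state} can implement the optimum. To see this, take the vertices of the polytope $\mathcal K\cap\{\ell=1\}$ as states. Write $E(1,0)$, and $P_iS$ for each vertex $S$, as nonnegative combinations of vertices, and use the coefficients as initial and transition probabilities. This is the polyhedral cone construction of Heller~\cite{Heller}. That such a process can have infinitely many conditional laws goes back to Blackwell~\cite{Blackwell}.
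\end{remark}

\section{Conclusion}

Under {\sc avg} and {\sc max}, restarting is optimal only on a perfectly noiseless channel. For small positive noise rates the optimal protocol also loses its finite set of probabilities, but it can still be found exactly and has a finite description.

We have not determined the optimum beyond the ranges $\eps\le1/100$ and $\eps\le1/250$, which were chosen for ease of checking. Lemma~\ref{lem:square} holds for every $\eps<1$, and it would be interesting to know the largest noise rate at which the resulting dynamic program corresponds to a protocol. Our results do not settle Wang's questions about three devices, where the cost is a cubic form in the law of the schedule.

\appendix
\section{Deferred Proofs}

\subsection{Restarting Policies: Proof of Theorem~\ref{thm:restart}}\label{app:restart}

\begin{proof}
Suppose that $\mu$ is restarting and optimal. Its cost is finite, because the constant policy $1/2$ has finite cost. Its schedule is therefore a concatenation of independent blocks, each equal to $0^{k-1}1$ with some probability $q_k$, where $\sum_kq_k=1$.

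Let $h$ be a concatenation of blocks of positive probability. Then $h\mu$ is $\mu$ conditioned on the prefix $h$. So $\mu+\tau(h\mu-\mu)$ is a policy of finite cost for all $\tau$ near $0$, of either sign. Its cost is a quadratic in $\tau$ that is minimized at $\tau=0$, which gives
\begin{equation}\label{eq:indiff}
Q(h\mu,\mu)=Q(\mu).
\end{equation}

We record three facts about $(q_k)$. First, $Q(0^{k-1}1\mu,\mu)\ge\theta k$, so by (\ref{eq:indiff}) there is a largest $n$ with $q_n>0$. Second, $q_1>0$, since otherwise $\mu_0$ would be a policy of cost $Q(\mu)-1$. Third, $n\ge2$, since otherwise the devices collide forever.

Put $M_1\nu=\nu_1+\eps\nu_0$ and $M_0\nu=\nu_0+\eps\nu_1$. If $\zeta$ is a difference of two probability measures, then (\ref{eq:R}) and (\ref{eq:Q}) give
\begin{align*}
R(1\zeta)&=\eps R(\zeta), & Q(1\zeta,\nu)&=Q(\zeta,M_1\nu),\\
R(0\zeta)&=R(\zeta), & Q(0\zeta,\nu)&=Q(\zeta,M_0\nu)+\theta\sigma|\nu_1|R(\zeta),
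\end{align*}
provided that the terms being subtracted are finite. They are finite below, because they occur with positive coefficients when (\ref{eq:indiff}) is expanded into nonnegative terms.

Let $g=0^{n-1}1$ and $\zeta=g\mu-1\mu$, so that $R(\zeta)=n-1$. By (\ref{eq:indiff}), for every $j\ge0$,
\begin{equation}\label{eq:modes}
0=Q(g1^j\zeta,\mu)=Q(\zeta,M_1^j\nu)+\kappa\,\eps^j,
\end{equation}
where $\nu=M_1M_0^{n-1}\mu$ and
\[
\kappa=\theta\sigma\eps(n-1)\sum_{i=0}^{n-2}\bigl|(M_0^i\mu)_1\bigr|\ \ge\ \theta\sigma\eps(n-1)q_1>0 .
\]
The span of $\mu,\mu_0,\ldots,\mu_{0^{n-1}}$ is invariant under $M_0$ and $M_1$, so it contains $\nu$. On these generators $M_1\mu_{0^i}=q_{i+1}\mu+\eps\mu_{0^{i+1}}$, and $\mu_{0^n}=0$. The matrix of this action has characteristic polynomial
\[
\chi(x)=x^n-\sum_{k=1}^nq_k\,\eps^{k-1}x^{n-k}.
\]
By the Cayley--Hamilton theorem, $\chi(M_1)\nu=0$. Combining the equations (\ref{eq:modes}) for $j=0,\ldots,n$ with the coefficients of $\chi$ therefore gives $\kappa\chi(\eps)=0$. But $\chi(\eps)=\eps^n-\eps^{n-1}\ne0$, a contradiction.
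\end{proof}

\subsection{The Constants: Proof of Lemma~\ref{lem:constants}}\label{app:constants}

\begin{proof}
We use $C,\rho,s$ as unknowns and set
\begin{align*}
V&=(1+\eps)C+\eps\eta\rho, & A&=2C+1-2\eta-\eps^2\eta\Bigl(\frac{2\rho}{1+\eps}+s\eta\Bigr),\\
\Delta&=A^2-\delta C^2, & B&=1+\eps^2\Bigl(\frac{\rho}{1+\eps}+s\eta\Bigr),\\
B'&=1-\frac{\eps\rho}{1+\eps}, & A'&=\frac{1-\eps}{1+\eps}\,V+2+\theta-2\eta .
\end{align*}
The unknowns range over the box in which $\rho\in[1,2]$, $s\in[1/2,1]$, and
\[
C\in[2.65,2.80]\ \text{ for {\sc avg}},\qquad C\in[3.25,3.40]\ \text{ for {\sc max}}.
\]
Since $\eps$ is small, $\eta\in[0.495,0.5]$ for {\sc avg} and $\eta\in[0.996,1]$ for {\sc max}.

\medskip\noindent\emph{The equations.}
Put $\lambda=y+\eta m$, so that $y_k=\lambda-\eta z_k$. The $k$th bracket in the sum defining $\Psi$ expands to
\begin{multline*}
(1-2\eta+V-2\rho\eps\eta-s\eps^2\eta^2)z_k^2+2(1+\rho\eps+s\eps^2\eta)\lambda z_k-s\eps^2\lambda^2\\
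+V\sigma^2z_{k+1}^2-2\sigma(V-\rho\eps\eta)z_kz_{k+1}-2\sigma\rho\eps\lambda z_{k+1}.
\end{multline*}
Collecting terms and using $\sigma/\delta=1/(1+\eps)$, we get
\begin{equation}\label{eq:psi}
\begin{split}
\Psi={}&m^2+2my+F(m,\eps y)-s\eps^2(\delta+\delta^2)\lambda^2\\
&+\sum_{k=1}^2\delta^k\bigl[Az_k^2+2(B\lambda-Cz_{k-1})z_k\bigr]+\delta^3\bigl[A'z_3^2+2(B'\lambda-Cz_2)z_3\bigr].
\end{split}
\end{equation}
In the variables $\delta^{k/2}z_k$, $k=1,2,3$, the quadratic part has a tridiagonal matrix with diagonal $(A,A,A')$ and off-diagonal entries $-\sqrt\delta\,C$. On the box, $A\ge1.6C$ and $A'\ge0.99C+1\ge1.2C$. The pivots are thus at least $1.6C$, $0.975C$, and $0.17C$, so the matrix is positive definite.

On the plane $z_3=0$ the minimizer solves $Az_1-\delta Cz_2=Cm-B\lambda$ and $Az_2-Cz_1=-B\lambda$. It equals $z^*(m,y)$ if we define
\begin{equation}\label{eq:ab}
b_1=\frac{B(A+\delta C)}{\Delta},\quad b_2=\frac{B(A+C)}{\Delta},\quad
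a_1=\frac{AC}{\Delta}-\eta b_1,\quad a_2=\frac{C^2}{\Delta}-\eta b_2 .
\end{equation}
At this point the second line of (\ref{eq:psi}) equals $\delta[B\lambda(z_1+\delta z_2)-Cmz_1]$. We compare the coefficients of $m^2$, $my$, and $y^2$, using $Cb_1-B\eta(b_1+\delta b_2)=B(a_1+\delta a_2)$. The identity $\Psi(m,y;z^*)=F(m,y)$ is then equivalent to the three equations
\begin{align}
1&=\delta\bigl[Ca_1-B\eta(a_1+\delta a_2)\bigr]+s\eps^2\eta^2(\delta+\delta^2),\label{eq:E1}\\
\rho&=1+\eps\rho+\delta B(a_1+\delta a_2)-s\eps^2\eta(\delta+\delta^2),\label{eq:E2}\\
s&=\delta B(b_1+\delta b_2)+s\eps^2(1+\delta+\delta^2).\label{eq:E3}
\end{align}
We show that this system has a solution in the box, and that any such solution satisfies (a)--(c).

\medskip\noindent\emph{Estimates on the box.}
Replacing $(A,B,\delta)$ by $(2C+1-2\eta,\,1,\,1)$ in (\ref{eq:ab}) turns both $b_k$ into $\hat b$, and $a_k$ into $\hat a_k$, where
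\[
\hat b=\frac1{C+1-2\eta},\qquad \hat d=\frac{C}{3C+1-2\eta},\qquad
\hat a_1=\frac{1-\hat b+\hat d}2,\qquad\hat a_2=\frac{1-\hat b-\hat d}2 .
\]
Since $\eps^2\le10^{-4}$, this replacement changes $A$, $B$, and $\delta$ by at most $5\cdot10^{-4}$, $3\cdot10^{-4}$, and $10^{-4}$. We have $5.2<A<5.9$ and $\Delta>19$. The relative change is therefore at most $4\cdot10^{-4}$ in $\Delta$, at most $10^{-4}$ in $AC$, and at most $5\cdot10^{-4}$ in the numerators of the $b_k$. As $\hat b<0.45$ and $C^2<AC<\Delta$, it follows that
\[
|a_k-\hat a_k|<0.001,\qquad|b_k-\hat b|<0.001 .
\]
The functions $\hat b$ and $\hat d$ are monotone in each of $C$ and $\eta$. Evaluating them at the endpoints gives the following enclosures.
\begin{center}
\begin{tabular}{cccccc}
& $\hat b$ & $\hat d$ & $a_1$ & $a_2$ & $b_1,b_2$\\ \hline
{\sc avg} & $[0.3558,0.3774]$ & $[0.3329,0.3334]$ & $[0.47,0.49]$ & $[0.14,0.16]$ & $[0.35,0.38]$\\
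{\sc max} & $[0.4152,0.4445]$ & $[0.3692,0.3715]$ & $[0.46,0.48]$ & $[0.09,0.11]$ & $[0.41,0.45]$
\end{tabular}
\end{center}

\noindent\emph{Existence of a solution.}
The right side of (\ref{eq:E1}) is within $0.01$ of
\begin{equation}\label{eq:G}
G(C,\eta)=C\hat a_1-\eta(1-\hat b)=\frac{(C-2\eta)^2}{2(C+1-2\eta)}+\frac{C^2}{2(3C+1-2\eta)} .
\end{equation}
The partial derivatives of $G$ satisfy
\begin{equation}\label{eq:dG}
G_C=\tfrac12\bigl(1-\hat b^2+2\hat d-3\hat d^2\bigr)>\tfrac12,\qquad G_\eta=-\bigl(1-\hat b^2-\hat d^2\bigr)<0 .
\end{equation}
Direct evaluation gives
\[
G(2.65,0.495)<0.96,\quad G(2.8,0.5)>1.04,\quad G(3.25,0.996)<0.96,\quad G(3.4,1)>1.03 .
\]
So the right side of (\ref{eq:E1}) is below $1$ on the lower $C$-face of the box and above $1$ on the upper $C$-face. By the table, throughout the box the right side of (\ref{eq:E2}) lies in $(1,2)$, and that of (\ref{eq:E3}) lies in $(1/2,1)$.

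The Poincar\'e--Miranda theorem states that a continuous map from a box in $\mathbb R^3$ to $\mathbb R^3$ has a zero if, for each $i$, its $i$th coordinate is negative on one face perpendicular to the $i$th axis and positive on the opposite face. It provides a solution of (\ref{eq:E1})--(\ref{eq:E3}).

\medskip\noindent\emph{Property (a).}
By (\ref{eq:psi}), $\Psi(m,y;z)-F(m,y)$ is a positive definite form in $z-z^*$, plus
\[
2\delta^3(B'\lambda-Cz_2^*)\,z_3=2\delta^3\bigl[(B'\eta-Ca_2)m+(B'+Cb_2)y\bigr]z_3 .
\]
For both objectives $B'\eta\ge0.98\cdot0.495>0.48$ and $Ca_2<0.45$. The displayed term is therefore nonnegative when $m,y,z_3\ge0$, and it vanishes at $z^*$.

\medskip\noindent\emph{Property (b).}
For $m=1$ and $|y|\le1/10$, the table gives
\begin{center}
\begin{tabular}{cccc}
& $z_1$ & $x_2=z_2$ & $x_1=(a_1-\sigma a_2)-(b_1-\sigma b_2)y$\\ \hline
{\sc avg} & $[0.432,0.528]$ & $[0.102,0.198]$ & $[0.30,0.36]$\\
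{\sc max} & $[0.415,0.525]$ & $[0.045,0.155]$ & $[0.34,0.40]$
\end{tabular}
\end{center}
Hence $x_0=1-\sigma z_1\in[0.47,0.59]$. Also $|y_k|\le0.1+\theta$. So $\eps|y_k|$ is at most $0.006$ for {\sc avg} and at most $0.0044$ for {\sc max}, which in each case is less than $x_2/10$.

\medskip\noindent\emph{Property (c).}
If $x_2=y_2=0$, then $z_2=0$ and $\lambda=y_2+\eta z_2=0$. By (\ref{eq:ab}), $z_2=C^2m/\Delta-b_2\lambda$. Thus $m=0$, and then $y=0$.
\end{proof}

\subsection{The Optimal Cost: Proof of Corollary~\ref{cor:cost}}\label{app:cost}

\begin{proof}
Eqn.~(\ref{eq:E1}) says that $G(C,\eta)=1+O(\eps^2)$. By (\ref{eq:dG}), $C=C_0(\eta)+O(\eps^2)$, where $C_0(\eta)$ is the unique root of $G(\cdot,\eta)=1$ in our interval for $C$. The function $C_0$ is smooth, with derivative $-G_\eta/G_C$.

Let $V_0=C_0(\theta)$. By (\ref{eq:G}), $V_0$ solves $4x^2-12x+3=0$ for {\sc avg} and $2x^3-10x^2+12x-3=0$ for {\sc max}. These roots are the noiseless optima found in~\cite{Wang}. Eqn.~(\ref{eq:E2}) gives $\rho=2-\hat b+O(\eps)$. Substituting $\eta=\theta-\theta\eps+O(\eps^2)$ into $V=(1+\eps)C+\eps\eta\rho$, we obtain $V=V_0+V_1\eps+O(\eps^2)$ with
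\[
V_1=V_0+\theta\Bigl(\frac{G_\eta}{G_C}+2-\hat b\Bigr),
\]
evaluated at $(C,\eta)=(V_0,\theta)$. For {\sc avg}, $(\hat b,\hat d)\approx(0.36701,\,0.33333)$ and $V_1\approx2.9120$. For {\sc max}, $(\hat b,\hat d)\approx(0.42801,\,0.37033)$ and $V_1\approx3.7223$.
\end{proof}

\end{document}
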